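# Where Does Immunity End and Envy Begin? A Spectral Threshold in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu showed that in two-player games the existence of an immune Nash equilibrium can be decided in polynomial time, while the existence of an envy-proof one is NP-complete. We determine how far these results extend. Allow a deviator to cost another player at most $\beta$ per unit of her own loss, so that $\beta=0$ is immunity and $\beta=1$ is envy-proofness. Fix a rational $\beta\ge0$ and a graph with largest adjacency eigenvalue $\lambda>0$. For polymatrix games on this graph, deciding whether such a Nash equilibrium exists is in P if $\beta<1/\lambda$ and is NP-complete otherwise. Two-player envy-proofness thus lies exactly at the threshold.

Below the threshold, a linear program approximates the least possible violation within a factor of one plus the largest Bonacich centrality of the graph, and every smaller constant factor is NP-hard. Under the Exponential Time Hypothesis, the hard cases need quasi-polynomial time even for bounded payoffs and suitable constant errors. In particular, Yu's sampling algorithm is nearly optimal at small constant accuracy.

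## 1 Introduction

A player who wishes to hurt a rival usually has to pay for it. A malicious player will pay any price, while an envious player will pay only if the rival loses more than she does. Yu [22] studied Nash equilibria that withstand these two kinds of players, called *immune* and *envy-proof* equilibria. For two players, the stronger requirement is decided by linear programming, yet the weaker one is NP-complete. To locate the change, we put both on one scale.

**Definition 1.1 ($\beta$-Envy-proof Profile).** Let $\triangle_j^a u_i$ be the change in player $i$'s expected utility when player $j$ alone switches to action $a$. For $\beta\ge0$, a profile is *$\beta$-envy-proof* if
$$\beta\,\triangle_j^a u_j\le \triangle_j^a u_i\qquad\text{for all } i\ne j\text{ and all }a .$$

At a Nash equilibrium, this says that a deviator who loses one unit takes at most $\beta$ units from any other player.

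| | left | right |
|---|---|---|
| **left** | 1, 1 | 0, 0 |
| **right** | 0, 0 | 1, 1 |

*Figure 1: Two drivers choose a side of the road.*

The game in Figure 1 has three Nash equilibria. The uniformly mixed one is immune. At the two pure ones, a deviation costs both drivers one unit, so these are $\beta$-envy-proof exactly when $\beta\ge1$. The solution set is therefore convex for $\beta<1$ and disconnected for $\beta\ge1$.

We study this transition in *polymatrix games*, where each player's utility is a sum of two-player interactions along the edges of a graph $H$. A single edge gives all two-player games. Fix $H$ and a rational $\beta$, and let $\lambda>0$ be the largest adjacency eigenvalue of $H$.

Section 4 proves an identity between regret and envy. In Section 5 we show that the existence of a $\beta$-envy-proof Nash equilibrium is **in P for $\beta<1/\lambda$ and NP-complete for $\beta\ge1/\lambda$**. The hardness can depend on the whole graph. At $\beta=1/2$ every cycle is NP-complete, but removing any one of its edges makes the problem polynomial.

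In Section 6 we minimize the largest additive violation of the Nash and envy conditions. Below the threshold, the best polynomial-time approximation ratio, unless P = NP, is exactly
$$1+\max_i\sum_{\ell\ge1}\beta^{\ell-1}\cdot\#\{\text{walks of length }\ell\text{ from }i\}.$$

| Graph | Threshold for $\beta$ | Optimal ratio below it |
|---|---|---|
| One edge (two players) | $1$ | $(2-\beta)/(1-\beta)$ |
| $d$-regular | $1/d$ | $1+d/(1-\beta d)$ |
| Star with $d$ leaves | $1/\sqrt d$ | $1+d(1+\beta)/(1-\beta^2d)$ |

Both results follow from one dichotomy, which allows a separate $\beta$ for each ordered pair of neighbors and separate errors for the two conditions. Under the Exponential Time Hypothesis (ETH), it also gives quasi-polynomial lower bounds for payoffs bounded by a constant. Section 7 finds the optimal ratio for immunity against coalitions in polymatrix games. It also shows that with three players and arbitrary interactions, the exact problem is NP-hard for every $\beta$.

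## 2 Related Works and Discussion

### 2.1 Notions between Immunity and Envy

Immunity was introduced by Abraham et al. [2], and its approximate form was studied by Gradwohl and Reingold [19]. For two players it corresponds to Aumann's twisted equilibria [4]. The ratio of a victim's loss to a deviator's loss is the *griefing factor* of Buterin [11], whose individual version Cheung et al. [13] analyze in mining games. So the quantity bounded by $\beta$ is not new. Our subject is the complexity of bounding it.

The closest work is Yu's [22]. It settles the exact two-player problem at $\beta=0$ and $\beta=1$, and adapts the sampling method of Lipton, Markakis and Mehta [21] to approximate envy-proof Nash equilibria. To our knowledge, the threshold and the optimal ratios are new even for two players.

### 2.2 Algorithms and Lower Bounds

**Games on networks.** Cai et al. [12] solve zero-sum polymatrix games by adding the players' regrets so that the bilinear terms cancel. We borrow this idea. Our payoffs are arbitrary, and the cancellation comes from the stability notion. The walk sum above is Bonacich's centrality [8]. Ballester et al. [7] use it, under a similar spectral condition, to describe equilibrium effort in linear-quadratic games. Here it appears as an approximation ratio.

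**Constrained equilibria.** NP-hardness for equilibria with side conditions goes back to [17, 14]. Deligkas, Fearnley and Savani [16] prove approximate versions for polymatrix games with a growing number of players, whereas our lower bounds hold on each fixed graph.

Quasi-polynomial lower bounds for welfare, payoff and support constraints appear in [10, 15]. Golowich [18] obtains conditionally near-optimal dependence on the accuracy for Nash equilibria and free games. These results do not concern envy or immunity. From this line of work we use birthday repetition [1], block partitions [5, 15], and subset tests in the style of Althöfer [3].

## 3 Definition

Let $H$ be a simple graph on $[m]$ without isolated vertices. Write $i\sim j$ for adjacency and $d=(d_i)$ for the degree vector.

**Definition 3.1 (Polymatrix Game).** A game on $H$ has finite action sets $A_i$ and utilities
$$u_i(x)=\sum_{j\sim i}u_{ij}(x_i,x_j),$$
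where the $u_{ij}$ are explicitly given rational matrices.

Payoffs are not normalized unless we say so, and $n=\max_i|A_i|$. In a profile $\mathbf x$ the players randomize independently. Functions of actions extend to distributions by expectation. Thus $\triangle_j^a u_i=u_i(a:\mathbf x_{-j})-u_i(\mathbf x)$, where $(a:\mathbf x_{-j})$ replaces $\mathbf x_j$ by $a$.

A *tolerance matrix* $B=(\beta_{ij})$ is a nonnegative rational matrix with $\beta_{ij}=0$ unless $i\sim j$. The first index is the victim and the second is the deviator. Its spectral radius is $\rho(B)$.

**Definition 3.2 (Stable Profile).** The *regret* of $j$, and the *envy* of $j$ toward a neighbor $i$, are
$$r_j=\max_{a\in A_j}\triangle_j^a u_j,\qquad e_{ij}=\max_{a\in A_j}\big(\beta_{ij}\triangle_j^a u_j-\triangle_j^a u_i\big).$$
A profile is *$(\epsilon,\delta)$-stable* if all $r_j\le\epsilon$ and all $e_{ij}\le\delta$. It is *stable* if it is $(0,0)$-stable.

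Regret and envy are nonnegative, since the maximized expressions have mean zero under $\mathbf x_j$.

If $\beta_{ij}=\beta$ for all adjacent pairs, then $\rho(B)=\beta\lambda$. The stable profiles are then the $\beta$-envy-proof Nash equilibria, because the condition for non-neighbors follows from the Nash condition. For two players, $(\epsilon,\delta)$-stability means a $\delta$-immune $\epsilon$-Nash equilibrium when $\beta=0$ and a $\delta$-envy-proof $\epsilon$-Nash equilibrium when $\beta=1$, both in the sense of [22].

We use ETH through its standard consequence that no deterministic algorithm decides 3SAT formulas of size $s$ in time $2^{o(s)}$ [20].

## 4 Warm-up for Regret and Envy

When $\rho(B)<1$, put
$$K=(I-B)^{-1}=I+B+B^2+\cdots,\qquad \kappa=Kd .$$
Then $K\ge I$ entrywise. For a common tolerance $\beta$, the number $\kappa_i$ is the walk sum from the introduction. Let $r=(r_i)$, and let $e=(e_i)$, where $e_i=\sum_{j\sim i}e_{ij}$ is the total envy toward $i$.

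**Lemma 1.** *If $\rho(B)<1$, then every coordinate of $\Phi(\mathbf x)=r+Ke$ is a nonnegative combination of maxima of linear functions of $\mathbf x$. The constraints $\Phi(\mathbf x)\le y$ can be expressed by a linear system of polynomial size.*

*Proof.* Define
$$\bar r_j=\max_a u_j(a:\mathbf x_{-j}),\qquad \bar e_{ij}=\max_a\big(\beta_{ij}u_j(a:\mathbf x_{-j})-u_{ij}(\mathbf x_i,a)\big),$$
and $\bar e_i=\sum_{j\sim i}\bar e_{ij}$. In a polymatrix game, the expressions being maximized are linear in $\mathbf x$. A deviation of $j$ affects $i$ only through $u_{ij}$, so
$$e_{ij}=\bar e_{ij}-\beta_{ij}u_j(\mathbf x)+u_{ij}(\mathbf x_i,\mathbf x_j).$$
Summing over $j\sim i$ gives $e=\bar e+(I-B)u$, where $u=(u_i(\mathbf x))$. Also $r=\bar r-u$. Hence
$$r+Ke=\bar r+K\bar e .$$
For the last claim, replace each maximum by a variable constrained to be at least each of its terms. This is valid because $K\ge0$. ∎

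## 5 On Efficient Solvability

The spectral condition in Lemma 1 is exactly the limit of efficient solvability, unless P = NP.

**Theorem 1.** *Fix $H$ and $B$.*

1. *If $\rho(B)<1$, the stable profiles of any polymatrix game on $H$ form a possibly empty polytope. In polynomial time one can find a stable profile or report that there is none.*
2. *If $\rho(B)\ge1$, deciding whether a polymatrix game on $H$ has a stable profile is NP-complete.*

*Proof.* If $\rho(B)<1$, a profile is stable exactly when $\Phi(\mathbf x)\le0$, so Lemma 1 gives part 1.

For any $B$, stability means that each action $a$ in the support of $\mathbf x_j$ maximizes $u_j(a:\mathbf x_{-j})$ and also maximizes $\beta_{ij}u_j(a:\mathbf x_{-j})-u_{ij}(\mathbf x_i,a)$ for every $i\sim j$. Once the supports are guessed, these conditions are linear. So the problem is in NP. Hardness is the case of Theorem 2 below in which all errors are zero. ∎

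For two players, the tractable range is $\beta_{12}\beta_{21}<1$. Yu's NP-complete problem therefore becomes polynomial if the tolerance of just one player is lowered by any positive amount.

## 6 On Approximation

For rationals $0\le\epsilon\le\epsilon'$ and $0\le\delta\le\delta'$, let $\mathrm{Gap}(\epsilon,\delta;\epsilon',\delta')$ be the problem of distinguishing two kinds of polymatrix games on $H$:

- those with an $(\epsilon,\delta)$-stable profile;
- those with no $(\epsilon',\delta')$-stable profile.

When $\rho(B)<1$, define
$$\epsilon^*=\epsilon+\delta\max_k\kappa_k,\qquad \delta^*=\max_i\ \min_{k:\,K_{ki}>0}\frac{\epsilon+\delta\kappa_k}{K_{ki}} .$$
For two players with common tolerance $\beta<1$, these are $\epsilon^*=\epsilon+\delta/(1-\beta)$ and $\delta^*=(1-\beta^2)\epsilon^*$.

**Theorem 2.** *Fix $H$, $B$ and $\epsilon,\delta,\epsilon',\delta'$ as above.*

1. *If $\rho(B)<1$, $\epsilon'\ge\epsilon^*$ and $\delta'\ge\delta^*$, then $\mathrm{Gap}(\epsilon,\delta;\epsilon',\delta')$ is solvable in polynomial time. Whenever an $(\epsilon,\delta)$-stable profile exists, the algorithm finds an $(\epsilon^*,\delta^*)$-stable one.*
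2. *In every other case the problem is NP-hard. Moreover, there are constants $U$ and $c$, depending on the fixed parameters, such that under ETH no deterministic algorithm solves it in time $O(n^{\log n/(\log\log n)^c})$, even for payoffs in $[-U,U]$.*

The proof is in Section 6.1. We first draw two consequences. Let OPT be the least $\epsilon$ for which a game has an $(\epsilon,\epsilon)$-stable profile. An algorithm has *ratio* $\theta$ if it always returns a $(\theta\,\mathrm{OPT},\theta\,\mathrm{OPT})$-stable profile.

**Corollary 3.** *Fix $H$ and $B$ with $\rho(B)<1$. For polymatrix games on $H$, ratio $1+\max_k\kappa_k$ is attainable in polynomial time, and every smaller constant ratio is NP-hard.*

*Proof.* Minimize $\epsilon$ subject to $\Phi(\mathbf x)\le\epsilon(\mathbf 1+\kappa)$. The optimum is at most OPT, and every regret and envy is at most $\max_k\Phi_k$. This gives the ratio. An algorithm with a rational ratio $\theta\in[1,1+\max_k\kappa_k)$ would solve $\mathrm{Gap}(1,1;\theta,\theta)$, which is NP-hard. ∎

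In particular, the exact algorithm for two-player immune Nash equilibria extends to a factor-2 approximation, and to no better constant unless P = NP.

**Corollary 4.** *There are constants $\epsilon_0>0$ and $c$ such that, under ETH, no deterministic $O(n^{\log n/(\log\log n)^c})$-time algorithm distinguishes two-player games with payoffs in $[0,1]$ that have an envy-proof Nash equilibrium from those that have no $\epsilon_0$-envy-proof $\epsilon_0$-Nash equilibrium.*

*Proof.* Apply Theorem 2 to $\mathrm{Gap}(0,0;1,1)$ on one edge with $\beta=1$. Replace each payoff $v$ by $(v+U)/(2U)$, and take $\epsilon_0=1/(2U)$. ∎

Yu's sampling algorithm solves this problem in time $n^{O(\log n)}$, so under ETH its exponent is optimal up to a power of $\log\log n$. We do not determine the largest possible $\epsilon_0$.

### 6.1 Proof of Theorem 2

For part 1, use Lemma 1 to search for a profile with
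$$r+Ke\le\epsilon\mathbf 1+\delta\kappa .$$
Every $(\epsilon,\delta)$-stable profile is feasible, since it has $r\le\epsilon\mathbf 1$ and $e\le\delta d$. All terms on the left are nonnegative. So a feasible profile has $r_k\le\epsilon+\delta\kappa_k$ and $K_{ki}e_{ij}\le\epsilon+\delta\kappa_k$ for all $k$ and all $i\sim j$. It is therefore $(\epsilon^*,\delta^*)$-stable.

For part 2, every pair of neighbors will try to pass the same satisfiability test, and success on the edge $\{i,j\}$ will be worth $w_{ij}$ to player $i$. We choose the weights, then build the test, and then construct the game.

#### The weights

Given rational weights $w_{ij}$ on ordered adjacent pairs, possibly negative, put
$$W_i=\sum_{j\sim i}w_{ij},\qquad \hat r_i=\epsilon+W_i,\qquad \hat e_{ij}=\delta+\beta_{ij}W_j-w_{ij}.\tag{1}$$
The numbers $\hat r_i$ and $\hat e_{ij}$ are the regret and envy that failing the test will force.

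**Lemma 2.** *In every case of part 2, there are weights for which all $\hat r_i$ and $\hat e_{ij}$ are nonnegative, and some $\hat r_i>\epsilon'$ or some $\hat e_{ij}>\delta'$.*

*Proof.* Suppose $\rho(B)\ge1$. By the Perron–Frobenius theorem, the system $v\ge0$, $Bv\ge v$, $\sum_i v_i=1$ is feasible, so it has a rational solution. Scale it so that $\max_i v_i>\epsilon'$. Set
$$w_{ij}=\beta_{ij}v_j\cdot\frac{v_i}{(Bv)_i}$$
when $v_i>0$, and $w_{ij}=0$ otherwise. Then $W=v$ and $w_{ij}\le\beta_{ij}W_j$, which gives the claim.

Suppose $\rho(B)<1$. Take rationals $z_{ij}\ge0$, and let $z$ be their vector of row sums. Put
$$v=\delta\kappa-Kz,\qquad w_{ij}=\delta+\beta_{ij}v_j-z_{ij}.$$
Since $(I-B)v=\delta d-z$, we have $W=\delta d+Bv-z=v$. Therefore
$$\hat e_{ij}=z_{ij},\qquad \hat r=\epsilon\mathbf 1+\delta\kappa-Kz .$$
If $\epsilon'<\epsilon^*$, take all $z_{ij}=0$, so that $\max_k\hat r_k=\epsilon^*$. Otherwise $\delta'<\delta^*$. Choose $i$ attaining the maximum in the definition of $\delta^*$. Set $z_{ij}=\delta^*$ for one neighbor $j$, and set all other entries to zero. Then $\hat e_{ij}>\delta'$, and $\hat r_k=\epsilon+\delta\kappa_k-K_{ki}\delta^*\ge0$ for every $k$. ∎

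#### The test

**Definition 6.1 (Verifier).** For $L\ge1$, an *$L$-verifier* consists of:

- a finite set $Q$ with a rational probability distribution $\pi$;
- a finite set $\Omega$, partitioned into nonempty classes $\Omega_q$ for $q\in Q$;
- a symmetric rational function $V:\Omega\times\Omega\to[0,L]$;
- a family $\mathcal F$ consisting either of all subsets of $Q$ or, provided $|Q|\le L$, of its singletons.

A distribution $\mu$ on $\Omega$ is *balanced* if $\mu(\Omega_q)=\pi(q)$ for all $q$. We require $V(a,\mu)\le1$ for every $a\in\Omega$ and every balanced $\mu$.

The verifier is *complete* if $V(\mu,\mu)=1$ for some balanced $\mu$. It is *$\eta$-sound* if $V(\mu,\nu)\le\eta$ for all balanced $\mu,\nu$.

We obtain verifiers from constraint systems. A *constraint system* is a bipartite multigraph with an alphabet $\Sigma$ and a binary relation on each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices.

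**PCP theorem (Bafna, Minzer and Vyas [6, Theorem 1.2]).** *For every $\eta>0$ there are a constant $C$ and a polynomial-time map from 3SAT formulas of size $s$ to constraint systems of size at most $s\log^C s$ over an alphabet of constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.*

**Lemma 3.** *Fix $\eta\in(0,1)$.*

*(a) A 3SAT formula can be mapped in polynomial time to an $L$-verifier with polynomially bounded $L$. The verifier is complete if the formula is satisfiable, and $\eta$-sound otherwise.*

*(b) For some constant $C$, a formula of size $s$ can be mapped in deterministic time $2^{o(s)}$ to a list of $768$-verifiers, each with $\log(|\Omega|+|\mathcal F|)=O(\sqrt s\log^{C+1}s)$. If the formula is satisfiable, one of them is complete. Otherwise all are $\eta$-sound.*

*Proof.* Take a constraint system with $N$ edges. Partition its non-isolated vertices into blocks, each contained in one side. Let $Q$ be the set of blocks, $\mathrm{vol}(q)$ the sum of degrees in $q$, and $N_{qq'}$ the number of edges between $q$ and $q'$. Let $\Omega_q$ be the set of labelings of $q$. For $a\in\Omega_q$ and $b\in\Omega_{q'}$, let $\mathrm{sat}(a,b)$ count the edges between $q$ and $q'$ that these labelings satisfy. Define
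$$\pi(q)=\frac{\mathrm{vol}(q)}{2N},\qquad V(a,b)=\frac{2N\,\mathrm{sat}(a,b)}{\mathrm{vol}(q)\,\mathrm{vol}(q')}.\tag{2}$$
For $a\in\Omega_q$ and balanced $\mu$, we have $V(a,\mu)\le\sum_{q'}N_{qq'}/\mathrm{vol}(q)=1$.

A balanced distribution gives a random labeling, obtained by sampling each block independently from its conditional distribution. By (2), $V(\mu,\nu)$ is the average of two expected fractions of satisfied edges. In one, $\mu$ labels the left side and $\nu$ the right, and in the other the roles are reversed. So a system of value at most $\eta$ gives an $\eta$-sound verifier. A labeling that satisfies every edge gives a balanced $\mu$ with $V(\mu,\mu)=1$.

For (a), apply this to the system from the PCP theorem. Use single vertices as blocks, let $\mathcal F$ be the singletons, and take $L=2N$.

For (b), use the PCP theorem with soundness $\eta/4$. By taking disjoint copies and increasing $C$, assume $s\le N\le s\log^C s$, with $s$ large. Let $D=\lceil\log^{C+1}s\rceil$.

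At most $2N/D=o(s)$ vertices have degree above $D$. Enumerate their $2^{o(s)}$ labelings. For each labeling, split these vertices into copies of degree one and hard-wire the chosen labels into the incident relations. Each resulting system has $N$ edges, maximum degree at most $D$, and value at most the original value. If the original value is $1$, one of the new systems has value $1$.

For each system, put $p=\lfloor\sqrt{N/D}\rfloor$ and assign every vertex independently and uniformly to one of $p$ blocks on its side. At most $2ND$ ordered pairs of edges share an endpoint. Any other pair joins the same two blocks with probability $1/p^2$. Summing over left blocks $q$ and right blocks $q'$,
$$\mathbb E\sum_{q,q'}N_{qq'}^2\le \frac{N^2}{p^2}+2ND\le\frac{3N^2}{p^2}.$$
The method of conditional expectations finds a partition meeting this bound in polynomial time.

Delete all edges between pairs of blocks with $N_{qq'}>6N/p^2$. This removes at most $N/2$ edges. Then repeatedly delete any block of current volume below $N/(8p)$, together with its edges. This removes at most $2p\cdot N/(8p)=N/4$ more. At least $N/4$ edges remain, so the value grows by a factor of at most $4$, and value $1$ is preserved.

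Every remaining block has volume between $N/(8p)$ and $6N/p$. Discard isolated vertices and apply (2) to the remaining system, with $\mathcal F$ the family of all subsets of $Q$. Then
$$V\le\frac{2N\cdot 6N/p^2}{(N/(8p))^2}=768,\qquad |\Omega|\le2p\,|\Sigma|^{6N/p},\qquad|\mathcal F|\le2^{2p}.$$
Both $p$ and $N/p$ are $O(\sqrt{ND})=O(\sqrt s\log^{C+1}s)$. This gives the bounds on size and running time. ∎

#### The game

Fix weights from Lemma 2. Given an $L$-verifier and a rational $\eta\in(0,1)$, let $M=\lceil L^3/\eta\rceil$. Every player has the action set
$$\Omega\ \cup\ \{\bot\}\ \cup\ \mathcal F .$$
We call $\bot$ the *exit* and the members of $\mathcal F$ *audits*. Extend $V$ by zero whenever an argument is outside $\Omega$. Write $\Omega_S=\bigcup_{q\in S}\Omega_q$, and define
$$T(a,b)=\begin{cases}\pi(S)-\mathbf 1[a\in\Omega_S],& b=S\in\mathcal F,\\ 0,&b\notin\mathcal F,\end{cases}
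\qquad
f_j(b)=\begin{cases}0,&b\in\Omega,\\ \hat r_j,&b=\bot,\\ -M^3,&b\in\mathcal F.\end{cases}$$
For $i\sim j$, the payoff is
$$u_{ij}(a,b)=\frac{f_i(a)}{d_i}+\beta_{ij}f_j(b)-\hat e_{ij}\mathbf 1[b=\bot]+w_{ij}V(a,b)-M\,T(a,b).\tag{3}$$

An audit is so expensive that it is almost never played. But the term $\beta_{ij}f_j$ makes its price disappear from the envy conditions. The mere availability of audits will then force every neighbor to be nearly balanced.

To make this precise, fix a profile $\mathbf x$ and set
$$\begin{aligned}
h_j(b)&=\sum_{k\sim j}\big(w_{jk}V(b,\mathbf x_k)-M\,T(b,\mathbf x_k)\big),\\
R_j(b)&=f_j(b)+h_j(b),\\
E_{ij}(b)&=\beta_{ij}h_j(b)+\hat e_{ij}\mathbf 1[b=\bot]-w_{ij}V(\mathbf x_i,b)+M\,T(\mathbf x_i,b).
\end{aligned}$$
At the profile $(b:\mathbf x_{-j})$, the quantities $u_j$ and $\beta_{ij}u_j-u_i$ equal $R_j(b)$ and $E_{ij}(b)$, up to terms independent of $b$. Hence
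$$r_j=\max_bR_j(b)-R_j(\mathbf x_j),\qquad e_{ij}=\max_bE_{ij}(b)-E_{ij}(\mathbf x_j).\tag{4}$$

**Claim 1.** *If the verifier is complete, the game has an $(\epsilon,\delta)$-stable profile.*

*Proof.* Let everyone play a balanced $\mu$ with $V(\mu,\mu)=1$. For every action $b$, we have $T(b,\mu)=0$ because $\mu$ uses no audits, and $T(\mu,b)=0$ because $\mu$ is balanced. Put $g(b)=1-V(b,\mu)\in[0,1]$. By (1) and the symmetry of $V$,
$$\begin{aligned}
R_j(b)-R_j(\mu)&=f_j(b)+(\epsilon-\hat r_j)\,g(b),\\
E_{ij}(b)-E_{ij}(\mu)&=\hat e_{ij}\mathbf 1[b=\bot]+(\delta-\hat e_{ij})\,g(b).
\end{aligned}$$
At $b=\bot$ we have $g(b)=1$, so these equal $\epsilon$ and $\delta$. At every other action they are at most $\epsilon$ and $\delta$, since $f_j(b)\le0$ and $\hat r_j,\hat e_{ij}\ge0$. ∎

**Claim 2.** *For all sufficiently small $\eta$, depending only on the fixed parameters and weights, an $\eta$-sound verifier gives a game with no $(\epsilon',\delta')$-stable profile.*

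*Proof.* Suppose $\mathbf x$ is $(\epsilon',\delta')$-stable. The constants in $O(\cdot)$ below depend only on $H$, $B$, the four errors and the weights. They do not depend on $\eta$, $L$ or the verifier.

*First, audits are rare.* Since $|T|\le1$ and $L\le M$, we have $|h_j|=O(M)$. Moreover,
$$f_j(\bot)-f_j(\mathbf x_j)=\hat r_j\big(1-\mathbf x_j(\bot)\big)+M^3\,\mathbf x_j(\mathcal F).\tag{5}$$
The deviation to $\bot$ gives $\epsilon'\ge M^3\mathbf x_j(\mathcal F)-O(M)$, so $\mathbf x_j(\mathcal F)=O(M^{-2})$. Consequently, for every player $j$ and action $a$,
$$M\,|T(a,\mathbf x_j)|=O(1/M),\qquad |h_j(a)|=O(L).\tag{6}$$

*Second, strategies are nearly balanced.* Fix $i$, a neighbor $j$, and $S\in\mathcal F$. By (4) and (6),
$$\delta'\ge E_{ij}(S)-E_{ij}(\mathbf x_j)\ge M\big(\pi(S)-\mathbf x_i(\Omega_S)\big)-O(L).$$
Let $\xi_i=\sum_q\max\{0,\pi(q)-\mathbf x_i(\Omega_q)\}$. If $\mathcal F$ contains all subsets, apply the inequality to the set of deficient classes. Otherwise sum it over the at most $L$ deficient singletons. In both cases,
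$$\xi_i=O(L^2/M)=O(\eta/L).$$

The mass of $\mathbf x_i$ outside $\Omega$ and its surplus in overfull classes add up to $\xi_i$. Moving this mass to the deficient classes gives a balanced distribution within total variation distance $\xi_i$ of $\mathbf x_i$. By soundness and $0\le V\le L$,
$$0\le V(\mathbf x_i,\mathbf x_j)\le\eta+L(\xi_i+\xi_j)=O(\eta),\qquad \mathbf x_i(\bot)\le\xi_i=O(\eta).\tag{7}$$

*Finally, the exit breaks stability.* Since $1/M\le\eta$, (6) and (7) show that $|h_j(\bot)|$, $|h_j(\mathbf x_j)|$ and $|E_{ij}(\mathbf x_j)|$ are all $O(\eta)$. Also $E_{ij}(\bot)=\hat e_{ij}+\beta_{ij}h_j(\bot)$. Taking $b=\bot$ in (4) and using (5),
$$r_j\ge\hat r_j-O(\eta),\qquad e_{ij}\ge\hat e_{ij}-O(\eta).$$
By Lemma 2, some $\hat r_j$ exceeds $\epsilon'$ or some $\hat e_{ij}$ exceeds $\delta'$, by a fixed margin. For small $\eta$ this is a contradiction. ∎

Fix such an $\eta$. The game has $n=|\Omega|+|\mathcal F|+1$ actions per player and payoffs of absolute value $O(M^3)$. Lemma 3(a) and the two claims give NP-hardness.

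With Lemma 3(b), $L=768$, so $M$ is constant and the payoffs are bounded by a constant $U$. Each game has $\log n=O(\sqrt s\log^{C+1}s)$. Take $c=2C+3$. An algorithm with the running time in the theorem would handle each game in time
$$2^{O(s\log^{2C+2-c}s)}=2^{o(s)}.$$
Running it on all $2^{o(s)}$ games, and accepting if any run accepts, decides 3SAT in time $2^{o(s)}$. This contradicts ETH and completes the proof. ∎

## 7 Coalitions and General Multiplayer Games

### 7.1 Coalitional Immunity

A profile is *$(\epsilon,t)$-immune* if no coalition of at most $t$ players can lower an outsider's utility by more than $\epsilon$ [19, 22]. Consider finding an $(\epsilon,t)$-immune $\epsilon$-Nash equilibrium with $\epsilon$ as small as possible.

**Theorem 5.** *Fix $t\ge1$ and a graph $H$ of maximum degree $d_{\max}$. For polymatrix games on $H$, this problem has a polynomial-time algorithm with ratio*
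$$\theta^*=1+\max\{1,\ d_{\max}/t\},$$
*and every smaller constant ratio is NP-hard.*

*Proof.* Take $B=0$, so that $K=I$ and $\kappa=d$. The effect of a coalition on an outsider is the sum of the effects of its members' unilateral deviations. So a profile is $(\epsilon,t)$-immune exactly when, for each $i$, the $\min\{t,d_i\}$ largest numbers $e_{ij}$ sum to at most $\epsilon$.

If such a profile is also an $\epsilon$-Nash equilibrium, then
$$\Phi_i=r_i+e_i\le\Big(1+\frac{d_i}{\min\{t,d_i\}}\Big)\epsilon\le\theta^*\epsilon .$$
Conversely, every profile satisfies both conditions with error $\max_i\Phi_i$. Minimizing this maximum by Lemma 1 gives ratio $\theta^*$.

For hardness, let $\delta=1/\min\{t,d_{\max}\}$ and take a rational $\theta\in[1,\theta^*)$. Since $1+\delta d_{\max}=\theta^*$, Theorem 2 shows that $\mathrm{Gap}(1,\delta;\theta,\theta)$ is NP-hard. A $(1,\delta)$-stable profile is a $(1,t)$-immune $1$-Nash equilibrium. A $(\theta,t)$-immune $\theta$-Nash equilibrium is $(\theta,\theta)$-stable. An algorithm with ratio $\theta$ would therefore solve the gap problem. ∎

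### 7.2 Beyond Pairwise Interactions

Lemma 1 used the polymatrix form. Without it, the tractable range disappears, even for immunity. The argument is in the spirit of the hardness of three-player minmax values due to Borgs et al. [9].

**Theorem 6.** *For every fixed rational $\beta\ge0$, it is NP-hard to decide whether a three-player normal-form game has a $\beta$-envy-proof Nash equilibrium.*

*Proof.* Take the verifier of Lemma 3(a) with $\eta=1/2$. Players 1 and 2 choose $a,b\in\Omega$. Player 3 has the following actions:

- an exit, which pays her $0$;
- an action that pays her $1-V(a,b)$;
- for each $q$, two actions that pay her $\pi(q)-\mathbf 1[a\in\Omega_q]$ and $\pi(q)-\mathbf 1[b\in\Omega_q]$.

Players 1 and 2 each receive $0$ if player 3 exits, and $\beta+1$ otherwise.

If the verifier is complete with witness $\mu$, consider $(\mu,\mu,\text{exit})$. Deviations by players 1 and 2 change no utility. A deviation by player 3 leaves her utility at $0$ and can only help the others. So this profile is a $\beta$-envy-proof Nash equilibrium.

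Conversely, take any such equilibrium, and let $\alpha$ be the probability that player 3 does not exit. Her utility is at most $\alpha$. Her deviation to the exit gives
$$0\ge\beta\triangle_3^{\mathrm{exit}}u_3-\triangle_3^{\mathrm{exit}}u_1\ge-\beta\alpha+(\beta+1)\alpha=\alpha .$$
So she always exits. Her Nash conditions now force $\mathbf x_1$ and $\mathbf x_2$ to be balanced and $V(\mathbf x_1,\mathbf x_2)\ge1$. This is impossible for a $1/2$-sound verifier. ∎

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. I. Abraham, D. Dolev, R. Gonen, J. Halpern. Distributed computing meets game theory. *PODC*, 2006.
3. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
4. R. Aumann. Almost strictly competitive games. *J. SIAM*, 1961.
5. Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.
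6. M. Bafna, D. Minzer, N. Vyas. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.
7. C. Ballester, A. Calvó-Armengol, Y. Zenou. Who's who in networks. Wanted: the key player. *Econometrica*, 2006.
8. P. Bonacich. Power and centrality: a family of measures. *Amer. J. Sociology*, 1987.
9. C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *STOC*, 2008.
10. M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. *SODA*, 2015.
11. V. Buterin. A griefing factor analysis model. ethresear.ch, 2018.
12. Y. Cai, O. Candogan, C. Daskalakis, C. Papadimitriou. Zero-sum polymatrix games: a generalization of minmax. *Math. Oper. Res.*, 2016.
13. Y. K. Cheung, S. Leonardos, G. Piliouras, S. Sridhar. From griefing to stability in blockchain mining economies. arXiv:2106.12332.
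14. V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games Econ. Behav.*, 2008.
15. A. Deligkas, J. Fearnley, R. Savani. Inapproximability results for approximate Nash equilibria. arXiv:1608.03574.
16. A. Deligkas, J. Fearnley, R. Savani. Computing constrained approximate equilibria in polymatrix games. arXiv:1705.02266.
17. I. Gilboa, E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.*, 1989.
18. N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
19. R. Gradwohl, O. Reingold. Fault tolerance in large games. *Games Econ. Behav.*, 2014.
20. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
21. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
22. C.-H. Yu. Does Nash envy immunity? arXiv:1703.03262.
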